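# A STABILIZED ROOT-$n$ PENALTY SELECTOR FOR THE LASSO WITH GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

The choice of the lasso penalty is studied in a linear model with independent Gaussian design entries and Gaussian noise. The number of coefficients is of the same order as the sample size $n$, the signal-to-noise ratio is bounded, and the search is over a fixed interval containing the optimal penalty in its interior. A stabilized selector is constructed that requires no knowledge of the signal or the noise level. It estimates the optimal penalty at the rate $n^{-1/2}$, with no logarithmic factor. Its expected excess prediction error, relative to the best penalty in the interval for the sample at hand, is $O(n^{-1})$. Both orders are shown to be minimax optimal. The proofs rest on an exact finite-sample formula for the law of the lasso. The formula also shows that the whole vector of debiased errors, suitably standardized, is contiguous to a standard normal vector. Correlated and non-Gaussian designs are not covered.

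*Key words and phrases.* Lasso, smoothing parameter selection, cross-validation, debiasing, oracle inequality, Kac–Rice formula.

## 1. Introduction

Chiu (1991) traced the variability of cross-validated bandwidths to periodogram ordinates that carry almost no information about the regression function. By replacing them with their estimated mean, he obtained a selector with relative error of order $n^{-1/2}$. He also observed that an estimator's risk need not be estimated with that estimator. His theory concerns a linear smoother on a circular design, where the risk is an explicit quadratic form. We ask whether the same accuracy is attainable for the lasso [Tibshirani (1996)], which is nonlinear and has no such formula, when the number $p$ of coefficients is proportional to $n$.

For Gaussian designs the first-order theory is well developed. Bayati and Montanari (2012) identified the limiting risk, and Mousavi, Maleki and Baraniuk (2018) showed that it is bowl-shaped in the penalty. Consistent risk estimation and tuning were studied in the latter article and by Bayati, Erdogdu and Montanari (2013), Miolane and Montanari (2021) and Celentano, Montanari and Wei (2023). Bellec (2023) obtained risk estimates with error of order $n^{-1/2}$ at a given penalty. An error of this size in the criterion locates the minimizer only to within $n^{-1/4}$, and bounds the excess prediction error only by $n^{-1/2}$. We know of no sharper published guarantee in this regime.

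Here these orders are improved to $n^{-1/2}$ and $n^{-1}$, and no further improvement is possible. The results assume independent Gaussian design entries, Gaussian noise, bounded signal-to-noise ratio and an interior optimum.

There are two obstacles. First, the optimal penalty depends on the value of a density at a point, and such a quantity is not usually estimable at the root-$n$ rate. We overcome this by extracting from the data a Gaussian reading of the coefficients that is strictly less noisy than the one supplied by the best lasso. Second, a bound of order $n^{-1}$ requires root-$n$ control of the *derivative* of the loss, which is discontinuous in the data. We obtain this from the exact distribution of the lasso.

Section 2 sets out the problem and Section 3 describes the selector. The results are stated in Section 4, discussed in Section 5 and proved in Section 6.

## 2. Automatic penalty selection

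Let $y=X\beta+\varepsilon$, where the $n\times p$ matrix $X$ has independent $N(0,1/n)$ entries and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. Both $\beta$ and $\sigma$ are unknown. The lasso $b=b_\lambda$ minimizes $\frac12|y-Xb|^2+\lambda|b|_1$, where $|\cdot|$ denotes the Euclidean or operator norm. Let $S$ be the support of $b$, and put
$$r=y-Xb,\quad z=X^\top r/\lambda,\quad s=z_S,\quad H=X_S^\top X_S,$$
$$k=\#S,\quad d=1-k/n,\quad \rho=|r|/\sqrt n .$$

We use the following standard facts [Efron, Hastie, Johnstone and Tibshirani (2004), Tibshirani and Taylor (2012), Tibshirani (2013)]. Almost surely, the path $b_\lambda$ is unique, continuous and piecewise linear. At a fixed $\lambda$, almost surely, $H$ is invertible, $s$ is the sign vector of $b_S$, $|z_j|<1$ off $S$, and $\partial b_S/\partial\lambda=-H^{-1}s$.

The loss is the mean squared error in predicting a new response,
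$$L(\lambda)=\sigma^2+|b_\lambda-\beta|^2/n .$$
The generalized cross-validation (GCV) criterion is $V^2(\lambda)$, where $V=\rho/d$. The search is over a fixed interval $I=[\lambda_1,\lambda_2]\subset(0,\infty)$.

The deterministic counterpart of $L$ is defined as follows. Let $\eta(x;\alpha)=\operatorname{sign}(x)(|x|-\alpha)_+$, applied coordinatewise. For $\alpha,\tau>0$ and $g\in\mathbb R^p$, put
$$v=\eta(\beta/\tau+g;\alpha)-\beta/\tau,\quad z^\circ=(g-v)/\alpha,\quad S^\circ=\{j:|\beta_j/\tau+g_j|>\alpha\}.\tag{2.1}$$
For standard normal $g$, let $m_0,m_1,m_2,\zeta,a$ and $Q$, in this order, be the expectations of
$$\frac{\#S^\circ}{n},\quad \frac{\langle v_{S^\circ},z^\circ_{S^\circ}\rangle}{n},\quad \frac{|v_{S^\circ}|^2}{n},\quad \frac{|z^\circ|^2}{n},\quad -\frac{\langle v,z^\circ\rangle}{n},\quad \frac{\sigma^2}{\tau^2}+\frac{|v|^2}{n}.\tag{2.2}$$
The equations of Bayati and Montanari (2012) are
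$$Q(\alpha,\tau)=1,\qquad \alpha\tau\{1-m_0(\alpha,\tau)\}=\lambda.\tag{2.3}$$
They have a unique solution $(\alpha_\lambda,\tau_\lambda)$ (Lemma 1). Set $R(\lambda)=\tau_\lambda^2$, and let $\lambda^*$ be the minimizer of $R$ on $I$. Unless other arguments are indicated, $m_i$, $\zeta$ and $a$ are evaluated at $(\alpha_\lambda,\tau_\lambda)$.

## 3. Motivation and the stabilizing procedure

With $Z$ standard normal, define
$$F_\tau(\theta)=\frac1n\sum_{j=1}^pP(|\beta_j+\tau Z|>\theta),\qquad K_\tau(\theta)=\theta F_\tau(\theta)+\tau^2F_\tau'(\theta).$$
Then $K_\tau(\theta)=-\tau m_1(\theta/\tau,\tau)$, and $R$ is stationary exactly where $m_1=0$. Writing $\tau^*=\tau_{\lambda^*}$ and $\theta^*=\alpha_{\lambda^*}\tau^*$, an interior optimum satisfies
$$K_{\tau^*}(\theta^*)=0,\qquad \lambda^*=\theta^*\{1-F_{\tau^*}(\theta^*)\}.\tag{3.1}$$
Since $R$ is flat at $\lambda^*$, a pilot penalty accurate to $n^{-1/4}$ gives $\tau^*$ to within $n^{-1/2}$. The difficult term is the density $F'$.

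The debiased lasso $w=b+\lambda z/d$ behaves like $\beta$ plus white noise of variance $\tau_\lambda^2$ [Javanmard and Montanari (2014)]. The count $k$ in GCV is the number of $|w_j|$ exceeding $\lambda/d$, so GCV uses the unsmoothed empirical distribution of the $w_j$. At high frequencies the Fourier transform of this distribution is almost pure noise, because the signal has been damped by a Gaussian factor. This is the defect that Chiu found in the periodogram.

Smoothing with a normal kernel of width $\delta$ suppresses those frequencies, but it raises the variance to $\tau_\lambda^2+\delta^2$ and so causes bias. Our remedy is to lower the variance by $\delta^2$ first. It turns out that
$$N=X^\top Xz-\{1+(p-k)/n\}z$$
is essentially pure noise, and that near $\lambda^*$ it is always correlated with the noise in $w$. Subtracting a multiple of $N$ therefore gives a better reading of $\beta$. The procedure has three steps.

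First, let $\lambda_0$ minimize GCV over $\lceil n^{1/4}\rceil+1$ equally spaced points of $I$, including the endpoints. All quantities below are computed from the fit at $\lambda=\lambda_0$.

Second, put
$$\hat\alpha=\frac\lambda\rho,\qquad \hat\zeta=\frac{|z|^2}{n},\qquad \hat a=\hat\alpha\hat\zeta-\frac{p-k}{n\hat\alpha},\qquad w^+=w-\frac{V\hat a}{\hat\zeta}N,\qquad \hat\delta=\frac{V|\hat a|}{\hat\zeta^{1/2}} .$$
With $\Phi$ the normal distribution function, the stabilized count is
$$\hat F(\theta)=\frac1n\sum_{j=1}^p\left\{\Phi\Big(\frac{w_j^+-\theta}{\hat\delta}\Big)+\Phi\Big(\frac{-w_j^+-\theta}{\hat\delta}\Big)\right\}.\tag{3.2}$$

Third, let $\hat K(\theta)=\theta\hat F(\theta)+V^2\hat F'(\theta)$ and take one Newton step from $\theta_0=\lambda/d$:
$$\tilde\theta=\theta_0-\hat K(\theta_0)/\hat K'(\theta_0).$$
The *stabilized selector* $\tilde\lambda$ is the point of $I$ nearest to $\tilde\theta\{1-\hat F(\tilde\theta)\}$. If a denominator vanishes, set $\tilde\lambda=\lambda_0$.

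## 4. Assumptions and asymptotic results

Fix a constant $M>1$.

**Assumption 1.** The ratio $p/n$ and the noise level $\sigma$ lie in $[1/M,M]$, and $|\beta|^2\le Mn$.

**Assumption 2.** $\lambda_1+1/M\le\lambda^*\le\lambda_2-1/M$.

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that depend only on $M$ and $I$ and may change from line to line. We write $U=O_*(a_n)$ if, for every $q>0$,
$$P(|U|>xa_n)\le C_q(x^{-q}+n^{-q})\quad\text{for all }x\ge1 .$$
Here $U$ may be a vector, and $C_q$ depends only on $q$, $M$ and $I$.

The first result compares the lasso with a Gaussian vector, with constants free of the dimension. Let $\gamma_p$ be the standard normal law on $\mathbb R^p$.

**Theorem 1.** *Under Assumption 1, fix $\lambda\in I$ and put $g=(b-\beta)/L(\lambda)^{1/2}+X^\top r/\rho$. For every Borel set $A\subset\mathbb R^p$,*
$$P(g\in A)\le C\gamma_p(A)^{1/2}+Ce^{-cn}.\tag{4.1}$$
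*Moreover, each of $k/n-m_0$, $L(\lambda)-R(\lambda)$, $V^2(\lambda)-R(\lambda)$ and $L'(\lambda)-R'(\lambda)$ is $O_*(n^{-1/2})$.*

The control of $L'$ converts the accuracy of any selector into its excess loss.

**Theorem 2.** *Under Assumptions 1 and 2, there is a random variable $\Delta\ge0$ with $E\Delta\le C/n$ such that, simultaneously for all $\lambda\in I$,*
$$c(\lambda-\lambda^*)^2-\Delta\le L(\lambda)-\min_IL\le C(\lambda-\lambda^*)^2+\Delta .$$

In particular, the minimizers of $L$ and of $EL$ on $I$ are within order $n^{-1/2}$ of $\lambda^*$, the former in root mean square. Either may therefore replace $\lambda^*$ in the main result.

**Theorem 3.** *Under Assumptions 1 and 2, the stabilized selector satisfies*
$$E(\tilde\lambda-\lambda^*)^2\le C/n,\qquad E\Big\{L(\tilde\lambda)-\min_IL\Big\}\le C/n .$$

Neither order can be improved.

**Theorem 4.** *Suppose that some pair $(\beta_0,\sigma_0)$ satisfies Assumptions 1 and 2. Let $\mathcal C$ be the class of pairs $(\beta,\sigma)$ satisfying them with $2M$ in place of $M$. Every selector $\hat\lambda$ with values in $I$ obeys*
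$$\sup_{\mathcal C}E(\hat\lambda-\lambda^*)^2\ge c/n,\qquad \sup_{\mathcal C}E\Big\{L(\hat\lambda)-\min_IL\Big\}\ge c/n .$$

## 5. Remarks

**Remark 1.** Assumption 2 excludes signals whose empirical distribution tends to the point mass at zero. For any other fixed distribution with finite variance, and fixed $p/n$ and $\sigma$, it holds once $I$ and $M$ are large enough.

To see this, note from Lemma 1 that $R'$ has the sign of $-m_1$. As $\lambda\to\infty$, we have $\alpha_\lambda\to\infty$ with $\tau_\lambda$ bounded. The nonzero coefficients then dominate the normal tails in (6.3), so $m_1<0$. Suppose that $m_1\le0$ for all $\lambda>0$. As $\lambda\to0$, $\tau_\lambda$ would stay bounded, and (6.3) would keep $\alpha_\lambda$ away from zero. But (6.5) and (6.6) would give $\lambda\ge\alpha_\lambda\sigma^2/\tau_\lambda$, a contradiction. Hence $R$ has a stationary point in $(0,\infty)$.

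**Remark 2.** Several ingredients have precedents. Smoothed versions of Stein's risk estimate appear in Mousavi, Maleki and Baraniuk (2018) and Chen, Lei, Sudijono, Sun and Xie (2025). There the bandwidth must tend to zero, and the latter authors lose logarithmic factors. Unbiased estimation of smooth functions of a normal mean is treated in Stefanski (1989). The vector $w^+$ resembles one step of approximate message passing [Donoho, Maleki and Montanari (2009)], and Celentano and Montanari (2022) showed that such algorithms can improve on convex estimators. What we use is that one explicit linear step always improves on the *optimally tuned* lasso, so that the bandwidth in (3.2) stays bounded away from zero.

Lemma 3 is a Kac–Rice calculation [Azaïs and Wschebor (2009)]. For its use in risk minimization, see Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025). Zhou (2014) derived the joint law of the lasso and its subgradient for a fixed design.

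**Remark 3.** The constants come from compactness and are not explicit. They may be large when $\hat\delta$ is small, and finite-sample performance has not been examined. We do not derive a limit law for $\tilde\lambda$, or a lower bound specific to ordinary cross-validation. The proofs use the rotational invariance of the design in an essential way.

## 6. Proofs

The notation $O_*$ is preserved under sums and products in the usual way. An $O_*(n^{-1/2})$ approximation is also preserved by a function that is Lipschitz near the approximating value. We begin with the deterministic problem.

**Lemma 1.** *Under Assumption 1, (2.3) has a unique solution for each $\lambda>0$. For $\lambda\in I$ the solution lies in a fixed compact subset of $(0,\infty)^2$ and has bounded derivatives in $\lambda$. On any fixed compact subset of $(0,\infty)^2$,*
$$|\alpha-\alpha_\lambda|+|\tau-\tau_\lambda|\le C\big\{|Q(\alpha,\tau)-1|+|\lambda/(\alpha\tau)-1+m_0(\alpha,\tau)|\big\}.\tag{6.1}$$
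*At the solution,*
$$R'(\lambda)=-\frac{2\tau m_1}{(1-m_2)D},\qquad D=1-m_0+\alpha^2\Big(m_0+\frac{m_1^2}{1-m_2}\Big).\tag{6.2}$$
*If Assumption 2 also holds, then $c\le R'(\lambda)/(\lambda-\lambda^*)\le C$ on $I\setminus\{\lambda^*\}$, $K'_{\tau^*}(\theta^*)\ge c$, and $a\ge c$ whenever $|\lambda-\lambda^*|\le c$.*

*Proof.* The expectations in (2.2) depend on $\beta$ only through integrals against the empirical law $\Pi$ of its coordinates. The integrands and their derivatives in $(\alpha,\tau)$ are bounded and continuous in $\beta_j$, locally uniformly in $(\alpha,\tau)$. Allow $\Pi$ to be any law with second moment at most $M^2$. Then $(p/n,\sigma,\Pi)$ ranges over a set that is compact for weak convergence. By the implicit function theorem, it suffices to prove existence, uniqueness, nonsingularity and the strict inequalities for each such triple.

Put $\mu_j=\beta_j/\tau$. Then $v_j$ is the point of $[g_j-\alpha,g_j+\alpha]$ nearest to $-\mu_j$, so $|v_j|$ is nonincreasing in $\tau$. With $\varphi=\Phi'$,
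$$m_i=\frac1n\sum_j\sum_\pm\int_{\alpha\pm\mu_j}^\infty(x-\alpha)^i\varphi(x)\,dx,\qquad i=0,1,2.\tag{6.3}$$
Differentiation gives
$$\begin{gathered}\partial_\alpha Q=-2m_1,\qquad \tau\partial_\tau Q=-2(Q-m_2)\le-2\sigma^2/\tau^2,\\ \partial_\alpha m_0=-m_1-\alpha m_0,\qquad \tau\partial_\tau m_0=m_2+\alpha m_1-m_0,\qquad \partial_\alpha m_1=-m_2-\alpha m_1.\end{gathered}\tag{6.4}$$
Stein's identity gives $E\langle g,v\rangle=nm_0$ and $E\langle g,z^\circ\rangle=(p-nm_0)/\alpha$. Hence
$$a=\alpha\zeta-\frac{p/n-m_0}{\alpha},\qquad\text{and}\qquad 1-m_0=\frac{\sigma^2}{\tau^2}+\alpha a\quad\text{when }Q=1.\tag{6.5}$$
Splitting $\langle v,z^\circ\rangle$ over $S^\circ$ and its complement gives
$$a=-m_1+\frac1{n\alpha}\sum_j\mu_j\int_{-\alpha}^{\alpha}x\varphi(x-\mu_j)\,dx,\tag{6.6}$$
and the $j$th summand is positive unless $\beta_j=0$.

As $\tau$ increases, $Q$ decreases strictly from $\infty$ to $(p/n)E\eta(Z;\alpha)^2$. Let $\alpha_0\ge0$ be the infimum of the $\alpha>0$ for which this limit is below 1. For $\alpha>\alpha_0$, and only then, $Q=1$ has a root $\tau(\alpha)\ge\sigma$. Let $\Lambda(\alpha)=\alpha\tau(1-m_0)$ along this curve. By (6.4),
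$$(\log\tau)'=-m_1/(1-m_2),\qquad \Lambda'=\tau D .$$
Since $D>0$ when $m_0\le1$, the function $\Lambda$ takes each positive value at most once, and the Jacobian of (2.3) is nonsingular at a solution.

For existence, note first that $\Lambda\to\infty$ as $\alpha\to\infty$. If $\alpha_0>0$, then $\tau\to\infty$ as $\alpha\downarrow\alpha_0$, and
$$m_0\to(p/n)P(|Z|>\alpha_0)>(p/n)E\eta(Z;\alpha_0)^2=1,$$
so $\Lambda$ becomes negative. If $\alpha_0=0$, use $\langle v,z^\circ\rangle\ge-|\beta|_1/\tau$ in (6.5) to get $\Lambda\le\alpha\sigma+\alpha^2|\beta|_1/n$, which tends to zero. This proves existence, (6.1) and (6.2).

At a stationary point of $R$ we have $m_1=0$ and $\tau'=0$. By (6.4), $R''=2m_2/\{(1-m_2)D^2\}>0$ there. So $R$ has at most one stationary point, and the bounds on $R'$ follow. Also $K'_{\tau^*}(\theta^*)=m_2>0$. Finally, $m_1=0$ is impossible when $\Pi$ is the point mass at zero, by (6.3). Thus (6.6) gives $a>0$ at $\lambda^*$. □

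**Lemma 2.** *Under Assumption 1, there is an event $\Omega$ with $P(\Omega^c)\le Ce^{-cn}$ on which $|X|\le C$, and $c\le\rho\le C$ and $L(\lambda)\le C$ for all $\lambda\in I$. On the whole sample space, $\sup_IL\le C(1+|\beta|^2+|y|^4)$.*

*Proof.* Take $\kappa>0$ small and put $l=\lfloor\kappa n\rfloor$. By Gaussian tail bounds and a union bound over sets of $l$ columns, the following hold with probability at least $1-Ce^{-cn}$:

- $|X|\le C$ and $|y|\le C\sqrt n$;
- any $l$ columns of $X$ have smallest singular value at least $1/2$;
- $y$ is at distance at least $\sigma\sqrt n/2$ from the span of any $l$ columns.

Comparison with $b=0$ gives $|r|\le|y|$ and $\lambda|b|_1\le|y|^2/2$. This proves the upper bound on $\rho$ and the last assertion. If $k\le l$, then $\rho\ge\sigma/2$. If $k>l$, then $\lambda\sqrt l\le|X^\top r|\le C|r|$, so again $\rho\ge c$.

Let $b'$ retain the $l$ largest coordinates of $b$. Then $|b-b'|\le|b|_1/\sqrt l\le C\sqrt n$, and $|b'|\le2|Xb|+C|b-b'|\le C\sqrt n$. Hence $L\le C$. □

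We now derive the law of the lasso at a fixed $\lambda$. In the rest of the article, unsubscripted $\alpha,\tau,v,g$ denote
$$\alpha=\lambda/\rho,\quad \tau=L(\lambda)^{1/2},\quad v=(b-\beta)/\tau,\quad g=v+\alpha z .$$
We also put
$$t=\rho/\tau,\quad e=r/|r|,\quad u=(\sigma/\tau,\,-v/\sqrt n)\in\mathbb R^{p+1},\quad \Sigma=I_k-v_Sv_S^\top/n .$$
Then $|u|=1$ and $\sigma^2\tau^{-2}I_k\preceq\Sigma\preceq I_k$.

Since $z$ is a subgradient of $|\cdot|_1$ at $b$, the quantities $v,z,S$ are exactly those of (2.1). Furthermore, $\tau$ solves $\sigma^2/\tau^2+|v|^2/n=1$, whose left-hand side is strictly decreasing in $\tau$ for given $(g,\alpha)$. Therefore $(g,\rho)$ determines $\tau$, $b$ and $z$.

Let $J:\mathbb R^p\to\mathbb R^{p+1}$ prepend a zero. Let $P_0$ and $E_0$ refer to an $n\times(p+1)$ matrix $G$ with independent $N(0,1/n)$ entries.

**Lemma 3.** *With respect to $\gamma_p(dg)\,d\rho$, the pair $(g,\rho)$ has density*
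$$f=\frac{\kappa_n}{\sigma t}\,\frac{e^{-nt}(nt)^{n-k}}{(n-k)!}\Big(d+\frac{\alpha^2s^\top\Sigma^{-1}s}{n}\Big)\exp\Big\{-\frac{n\tau^2}{2\sigma^2}\Big(\frac{\langle g,v\rangle}{n}-1+t\Big)^2\Big\}\tag{6.7}$$
*where the equation for $\tau$ has a root and $k\le n$, and density zero elsewhere. Here*
$$\kappa_n=2(n/2)^{n/2}e^{n/2}n!/\{\Gamma(n/2)n^n\}\le Cn .$$
*Conditionally on $(g,\rho,e)$, the design can be represented as*
$$X=\alpha ez^\top/\sqrt n+(I-ee^\top)G(I-uu^\top)J,\tag{6.8}$$
*where $G$ has density $\det H/E_0\det H$ with respect to $P_0$.*

*Proof.* Fix $S$ and $s$, with $k\le n$. Regard $\omega=(b_S,z_{S^c})$ as a free variable in the open set
$$\mathcal O=\{\operatorname{sign}b_S=s,\ |z_j|<1\text{ for }j\notin S\}.$$
The map $\omega\mapsto X^\top(y-X_Sb_S)-\lambda z$ is affine, with absolute determinant $\lambda^{p-k}\det H$. Let $\omega_x$ be the point that it sends to $x$.

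Let $\Psi(\omega,X,\varepsilon)$ be continuous, with compact support in $\{\omega\in\mathcal O,\ \det H\ne0,\ r\ne0\}$. A change of variables and Fubini's theorem give, for almost every $x$,
$$E\Psi(\omega_x,X,\varepsilon)=\lambda^{p-k}\iint q_\omega(r,\lambda z+x)\,E\{\Psi\det H\mid r,\ X^\top r=\lambda z+x\}\,dr\,d\omega,\tag{6.9}$$
where $q_\omega$ is the density of $(r,X^\top r)$ for fixed $\omega$. The Gaussian densities and conditional laws found next are continuous on $\{r\neq0\}$. Both sides of (6.9) are therefore continuous in $x$, and it holds at $x=0$. The event $\omega_0\in\mathcal O$ is, almost surely, the event that the lasso has support $S$ and signs $s$. So (6.9) identifies the required law.

Fix $\omega$. The matrix $\bar X=(\varepsilon/(\sigma\sqrt n),X)$ has independent $N(0,1/n)$ entries, and $r=\sqrt n\,\tau\bar Xu\sim N(0,\tau^2I_n)$. Thus $e$ is uniform, and $\rho$ has density
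$$c_n\tau^{-1}t^{n-1}e^{-nt^2/2},\qquad c_n=2(n/2)^{n/2}/\Gamma(n/2).$$
Given $r$, we may write $\bar X=teu^\top+G(I-uu^\top)$ with $G\sim P_0$. Hence $X^\top r/\rho$ is $N(-tv,\,I-vv^\top/n)$ and is independent of $(I-ee^\top)G$. Conditioning on $X^\top r=\lambda z$ gives (6.8), and the factor $\det H$ in (6.9) gives the stated density of $G$.

The covariance $I-vv^\top/n$ has determinant $\sigma^2/\tau^2$ and inverse $I+\tau^2vv^\top/(n\sigma^2)$. Since $\alpha z+tv=g-(1-t)v$, the quadratic form in the normal density at $\alpha z$ equals
$$|g|^2-n(1-t)^2+\frac{n\tau^2}{\sigma^2}\Big(\frac{\langle g,v\rangle}{n}-1+t\Big)^2 .$$

For fixed $\rho$, change variables from $\omega$ to $g$. The map is injective, as noted before the lemma. Its Jacobian is block triangular with diagonal blocks $\Sigma/\tau$ and $\alpha I_{p-k}$. Consequently
$$\lambda^{p-k}\rho^{-p}\,d\omega=t^{-k}(\det\Sigma)^{-1}\,dg .$$
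Collecting factors, $f$ equals the exponential factor of (6.7) multiplied by
$$\sigma^{-1}c_n\,t^{n-k-1}e^{n/2-nt}\,E_0\det H/\det\Sigma .$$

By (6.8), $H=W+\alpha^2ss^\top/n$, where under $P_0$ the matrix $W$ is Wishart with $n-1$ degrees of freedom and scale $\Sigma/n$. Rotate $\Sigma^{-1/2}s$ onto the last coordinate axis. For $k\ge1$, Bartlett's decomposition gives
$$\frac{\det H}{\det\Sigma}\overset{d}{=}n^{-k}\big(\chi^2_{n-k}+\alpha^2s^\top\Sigma^{-1}s\big)\prod_{i=1}^{k-1}\chi^2_{n-i},\tag{6.10}$$
with independent chi-square variables. Its mean is
$$n^{1-k}\frac{(n-1)!}{(n-k)!}\big(d+\alpha^2s^\top\Sigma^{-1}s/n\big),$$
which is also correct for $k=0$. This proves (6.7). Stirling's formula bounds $\kappa_n$. □

**Proof of Theorem 1.** Let $\Omega_\lambda\supset\Omega$ be the event that $\rho$ and $\tau$ obey the bounds of Lemma 2 at this $\lambda$. It is determined by $(g,\rho)$. On it, $(\alpha,\tau)$ lies in a compact set $\mathcal K\subset(0,\infty)^2$, and $c\le t\le C$.

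Let $U(g)$ be $\sqrt n$ times the largest deviation of the six quantities in (2.2) from their Gaussian means, over all parameter values in $\mathcal K$. Under $\gamma_p$ these quantities are sums of independent terms with envelopes $C(1+g_j^2)/n$. The terms are piecewise rational with a bounded number of pieces, so they form a VC-subgraph class. For such classes, the $q$th moment of the supremum of the centered sum is at most $C_q$ times that of the Euclidean norm of the envelope vector [Pollard (1990), Section 7]. Thus $\int U^q\,d\gamma_p\le C_q$ for every $q$.

Put $T=\sqrt n\,|t-d|$. On $\Omega_\lambda$, Stirling's bound for the Poisson probability in (6.7) gives $f\le C\sqrt n\,e^{-cT^2}$. Also $|Q(\alpha,\tau)-1|\le U/\sqrt n$ and $t=\lambda/(\alpha\tau)$. So (6.1) gives
$$\sqrt n\,\big(|\alpha-\alpha_\lambda|+|\tau-\tau_\lambda|\big)\le C(U+T).\tag{6.11}$$
For fixed $g$, it follows that $T\ge(c\sqrt n|\alpha-\alpha_\lambda|-U)_+$. Substituting $\rho=\lambda/\alpha$, we obtain for every $q\ge0$
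$$\int(1+T)^qf\,1_{\Omega_\lambda}\,d\rho\le C_q\{1+U(g)\}.$$
The case $q=0$, the Cauchy–Schwarz inequality and Lemma 2 prove (4.1).

The same bound shows that $U$ and $T$ are $O_*(1)$. By (6.11), $\alpha-\alpha_\lambda$ and $\tau-\tau_\lambda$ are $O_*(n^{-1/2})$. Hence the six quantities in (2.2), computed from the lasso, differ by $O_*(n^{-1/2})$ from their means at $(\alpha_\lambda,\tau_\lambda)$. Since $V=\tau t/d$, this proves all the assertions except the one on $L'$.

Let $\mathcal E=\Omega_\lambda\cap\{d\ge c\}$ for a small $c$. Because $T=O_*(1)$ and $t$ is bounded below, $P(\mathcal E^c)\le C_qn^{-q}$ for every $q$. On $\mathcal E$, (6.10) shows that the second moment of $\det H/E_0\det H$ under $P_0$ is at most $\prod_{i=1}^k\{1+2/(n-i)\}\le C$. Therefore, for any event $B$,
$$P(B\mid g,\rho,e)\le CP_0(B)^{1/2}\quad\text{on }\mathcal E.\tag{6.12}$$

Put $x_1=v_S/\sqrt n$ and $x_2=s/\sqrt n$, both of norm at most 1. On $\mathcal E$ the Sherman–Morrison formula gives
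$$L'(\lambda)=-2\tau x_1^\top H^{-1}x_2=-\frac{2\tau\,x_1^\top W^{-1}x_2}{1+\alpha^2x_2^\top W^{-1}x_2}.\tag{6.13}$$
Under $P_0$, for any fixed $x$, the form $x^\top W^{-1}x$ has the law of $nx^\top\Sigma^{-1}x/\chi^2_{n-k}$. By polarization and (6.12),
$$x_i^\top W^{-1}x_j=x_i^\top\Sigma^{-1}x_j/d+O_*(n^{-1/2}).$$
Since $\Sigma=I-x_1x_1^\top$, up to errors $O_*(n^{-1/2})$ we have
$$x_1^\top\Sigma^{-1}x_2=\frac{m_1}{1-m_2},\qquad x_2^\top\Sigma^{-1}x_2=m_0+\frac{m_1^2}{1-m_2}.$$
Substitution in (6.13) gives exactly (6.2), with error $O_*(n^{-1/2})$. □

**Proof of Theorem 2.** We first bound $L'$ on exceptional events. On $\mathcal E$, (6.13), the bounded inverse chi-square moments and the second-moment bound for the density of $G$ give $E(L'^2\mid g,\rho,e)\le C$.

On $\Omega_\lambda$, whatever the value of $k\ge1$, use $\operatorname{adj}(H)x_2=\operatorname{adj}(W)x_2$ to write
$$|L'|\det H=2\tau|x_1^\top\operatorname{adj}(W)x_2| .$$
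The matrix $\operatorname{adj}(W)$ is positive semidefinite, and Bartlett's decomposition gives
$$E_0\,x^\top\operatorname{adj}(W)x=n^{1-k}\frac{(n-1)!}{(n-k)!}\,(\det\Sigma)\,x^\top\Sigma^{-1}x .$$
Apply the Cauchy–Schwarz inequality and divide by $E_0\det H$. Since $d+\alpha^2s^\top\Sigma^{-1}s/n\ge\min(1,\alpha^2)$, we get $E(|L'|\mid g,\rho,e)\le C$ on $\Omega_\lambda$. If $k=0$, then $L'=0$. Thus, for any event $B$,
$$E(|L'|;B\cap\Omega)\le CP(\mathcal E^c)+CP(B)^{1/2}.$$

Take $B=\{|L'-R'|>1\}$, and integrate the tail bound of Theorem 1 on $B^c$. For every $x\ge0$, this gives
$$E\{(|L'-R'|-x)_+;\Omega\}\le Cn^{-1/2}(1+\sqrt n\,x)^{-2}+Cn^{-2}.$$
Define
$$\Delta_0=\int_I\big(|L'-R'|-\tfrac12|R'|\big)_+\,d\lambda .$$
Since $|R'(\lambda)|\ge c|\lambda-\lambda^*|$, Fubini's theorem gives $E(\Delta_0;\Omega)\le C/n$.

The function $L$ is absolutely continuous, and $R'$ has constant sign on each side of $\lambda^*$. Integrating from $\lambda^*$ to $\lambda$ therefore gives
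$$\tfrac12\{R(\lambda)-R(\lambda^*)\}-\Delta_0\le L(\lambda)-L(\lambda^*)\le\tfrac32\{R(\lambda)-R(\lambda^*)\}+\Delta_0 .$$
In particular, $\min_IL\ge L(\lambda^*)-\Delta_0$. Take $\Delta=2\Delta_0$ on $\Omega$ and $\Delta=C+\sup_IL$ off $\Omega$. Lemmas 1 and 2 complete the proof. □

The next lemma shows that the stabilized count estimates $F$ and its derivatives at the root-$n$ rate.

**Lemma 4.** *Under Assumptions 1 and 2, compute (3.2) at a fixed $\lambda$ with $|\lambda-\lambda^*|\le c$, and put $\delta=\tau_\lambda a/\zeta^{1/2}$. Then $\delta\ge c$, $\hat\delta-\delta=O_*(n^{-1/2})$, and*
$$\hat F^{(i)}(\theta^*)-F_{\tau_\lambda}^{(i)}(\theta^*)=O_*(n^{-1/2}),\qquad i=0,1,2 .$$

*Proof.* Lemma 1 gives $\delta\ge c$. By (6.5) and the proof of Theorem 1, $\hat\zeta-\zeta$, $\hat a-a$ and $\hat\delta-\delta$ are $O_*(n^{-1/2})$. Also $\zeta-a^2\ge\zeta\sigma^2/\tau_\lambda^2\ge c$, by the Cauchy–Schwarz inequality.

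Put $z^\perp=(I-uu^\top)Jz$, $o=z^\perp/|z^\perp|$ and $P_e=I-ee^\top$. From (6.8),
$$X^\top Xz=\alpha^2\hat\zeta z+J^\top(I-uu^\top)G^\top P_eGz^\perp .$$
Under $P_0$, the variable $\nu^2=|P_eGo|^2$ is distributed as $\chi^2_{n-1}/n$, and $P_eGo$ is independent of $G(I-oo^\top)$. After adjoining one independent normal variable, we may therefore write
$$G^\top P_eGo=\nu^2o+\nu(I-oo^\top)\bar\xi/\sqrt n,$$
where $\bar\xi$ is standard normal in $\mathbb R^{p+1}$ under $P_0$.

Under $P_0$, the quantities $\sqrt n(\nu-1)$, $\langle\bar\xi,o\rangle$, $\langle\bar\xi,u\rangle$ and $|\bar\xi|/\sqrt n$ are $O_*(1)$. By (6.12) the same is true under $P$. Moreover,
$$J^\top z^\perp=z-v\langle v,z\rangle/n,\qquad |z^\perp|^2/n=\hat\zeta-(\langle v,z\rangle/n)^2 .$$
With $\xi=J^\top\bar\xi$, and with errors measured in Euclidean norm, it follows that
$$X^\top Xz=(1+\alpha^2\zeta)z+av+(\zeta-a^2)^{1/2}\xi+O_*(1).$$
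Substitute $v=g-\alpha z$ and use (6.5). The multiple of $z$ is the one subtracted in $N$, up to $O_*(n^{-1/2})$, so
$$N=ag+(\zeta-a^2)^{1/2}\xi+O_*(1).$$

Next, $w=\beta+\tau g+\alpha(V-\tau)z=\beta+\tau_\lambda g+O_*(1)$. Hence
$$w^+=\beta+\tau_\lambda\Big\{\Big(1-\frac{a^2}{\zeta}\Big)g-\frac a\zeta(\zeta-a^2)^{1/2}\xi\Big\}+O_*(1).\tag{6.14}$$
If $g$ and $\xi$ were independent standard normal vectors, the middle term would be white noise of variance $\tau_\lambda^2(1-a^2/\zeta)=\tau_\lambda^2-\delta^2$.

Each summand of $\hat F^{(i)}(\theta^*)$ is bounded and Lipschitz in $(w_j^+,\hat\delta)$ for $\hat\delta$ near $\delta$. Dropping the remainder in (6.14) and replacing $\hat\delta$ by $\delta$ thus changes the average by $O_*(n^{-1/2})$. For independent standard normal $g$ and $\xi$, the resulting average has mean exactly $F^{(i)}_{\tau_\lambda}(\theta^*)$, and Hoeffding's inequality applies to it.

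Finally, (6.12), Jensen's inequality and (4.1) give
$$P\{(g,\xi)\in A\}\le C\gamma_{2p}(A)^{1/4}+C_qn^{-q}$$
for every Borel set $A$. This transfers the Hoeffding bound to $P$. □

**Proof of Theorem 3.** Let $\tilde\lambda(\lambda)$ be the output of the last two steps when they are started at a fixed $\lambda$, and put $h=|\lambda-\lambda^*|$. Suppose first that $h\le c_0$, a small constant.

Lemma 1 gives $\tau_\lambda-\tau^*=O(h^2)$, and Theorem 1 gives $\theta_0-\theta^*=O(h)+O_*(n^{-1/2})$. By Lemma 4 and (3.1), each of
$$\hat K(\theta^*),\qquad \hat K'(\theta^*)-K'_{\tau^*}(\theta^*),\qquad \hat F(\theta^*)-F_{\tau^*}(\theta^*)$$
is $O(h^2)+O_*(n^{-1/2})$.

Except with probability $C_qn^{-q}$, $\hat\delta$ is bounded below, $V$ is bounded, and $\hat F'$ and $\hat K''$ are bounded on bounded sets. For small $c_0$ we may then also assume $\hat K'(\theta_0)\ge c$. Taylor's formula gives
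$$|\tilde\theta-\theta^*|\le C\{|\hat K(\theta^*)|+(\theta_0-\theta^*)^2\}.$$
The second equation of (3.1) now yields $|\tilde\lambda(\lambda)-\lambda^*|\le Ch^2+O_*(n^{-1/2})$. Since $I$ is bounded,
$$E\{\tilde\lambda(\lambda)-\lambda^*\}^4\le C(h^2+n^{-1/2})^4.\tag{6.15}$$
For $h>c_0$, (6.15) is trivial.

Let $\lambda'$ be the grid point nearest to $\lambda^*$. Then $R(\lambda)-R(\lambda')\ge ch^2-Cn^{-1/2}$. The event $\lambda_0=\lambda$ requires $V^2(\lambda)\le V^2(\lambda')$, so Theorem 1 gives
$$P(\lambda_0=\lambda)\le C(1+\sqrt n\,h^2)^{-8}.$$
Sum over the grid, using (6.15) and the Cauchy–Schwarz inequality:
$$E(\tilde\lambda-\lambda^*)^2\le\frac Cn\sum_\lambda(1+\sqrt n\,h^2)^{-2}\le\frac Cn .$$
The last step holds because the grid spacing is of order $n^{-1/4}$. The bound on the excess loss follows from Theorem 2. □

**Proof of Theorem 4.** The first bound is the scale argument of Hall and Marron (1991). Multiplying $(\beta_0,\sigma_0)$ by $1+n^{-1/2}$ multiplies $\lambda^*$ by the same factor, by (2.3), and the new pair lies in $\mathcal C$. The Kullback–Leibler divergence between the two laws of $(X,y)$ is at most $C(1+|\beta_0|^2/n)\le C$. Le Cam's two-point inequality gives the result.

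For the second bound, keep $\sigma=\sigma_0$ and give $\beta$ the prior $N(\beta_0,\kappa^2I_p)$. The minimizer $\lambda^*$ is uniformly continuous on the compact parameter set used in Lemma 1. For a small fixed $\kappa$, the pair $(\beta,\sigma)$ therefore lies in $\mathcal C$ except with probability $Ce^{-cn}$. By Lemma 2, this exception contributes $o(1/n)$ to each expectation below. We may assume that the supremum in question is at most $1/n$.

Choose $\lambda'=\hat\lambda\pm n^{-1/2}$ in $I$, and put $Y=n\{L(\hat\lambda)-L(\lambda')\}$. Theorem 2 gives first $E(\hat\lambda-\lambda^*)^2\le C/n$, and then
$$EY_-\le nE\{L(\lambda')-\min_IL\}\le C .$$
By Markov's inequality, the conditional mean of $Y$ given the data is at least $-C$ with probability at least $1/2$.

Given the data, $Y$ is a constant minus $2\langle\beta,b_{\hat\lambda}-b_{\lambda'}\rangle$. The posterior of $\beta$ is normal with covariance $(\kappa^{-2}I+X^\top X/\sigma^2)^{-1}$, which is at least $cI$ when $|X|\le C$. So $Y$ is conditionally normal, with standard deviation at least $c|b_{\hat\lambda}-b_{\lambda'}|$.

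Along the path,
$$\partial|b_\lambda|_1/\partial\lambda=-s^\top H^{-1}s\le-k/|X|^2 .$$
Since $m_0\ge c$, Theorem 1 shows that the set of $\lambda\in I$ with $k<cn$ has expected measure $O(n^{-2})$. With probability tending to one, the $\ell_1$ norms of $b_{\hat\lambda}$ and $b_{\lambda'}$ therefore differ by at least $c\sqrt n$, and hence $|b_{\hat\lambda}-b_{\lambda'}|\ge c$.

Thus, with probability at least $1/3$, $Y$ is conditionally normal with mean at least $-C$ and standard deviation at least $c$. It follows that $EY_+\ge c$. Since $L(\hat\lambda)-\min_IL\ge Y_+/n$, the proof is complete. □
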